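# Stability and Frequency Regulation of Undamped, Non-Identical Inverters with Capacitive Inertia

Claude

*Autonomous unpublished manuscript*

**Abstract.** This paper determines how much damping a network of inverters with capacitive inertia needs in order to restore its frequency at minimum cost. The lines are lossless, and the loads and AC voltage magnitudes are constant. First, we consider the distributed controller of Monshizadeh et al., which is known to be locally stabilizing when every inverter is damped. We give a necessary and sufficient condition for its local exponential stability that allows zero damping. Second, we modify its integrator and add a droop that acts only outside a deadband and enforces the DC voltage limits. An optimal operating point with line angles below $\pi/2$ is then asymptotically stable if and only if some inverter is damped, or two inverters differ in inertia or in cost. In that case it attracts an explicit set that is independent of the damping. It attracts every state if neighbors also feed back large angle differences with sufficient gain. Next, without angle feedback, the same condition yields regulation from every initial state, for almost all line parameters and sufficiently small power transfers. Finally, an example shows that the original controller need not have a damping-independent region of attraction.

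## I. Introduction

As converters replace synchronous machines, a grid loses the rotating masses that absorb sudden imbalances. The DC-side capacitor of an inverter can take over this task if the AC frequency is made proportional to its voltage [2]. Networks of such *inverters with capacitive inertia* (ICIs) were analyzed by Monshizadeh, De Persis, Stegink, Monshizadeh and van der Schaft [1]. Their main result, [1, Theorem 2], shows that a distributed controller achieves nominal frequency and optimal dispatch from some neighborhood of the operating point. It assumes that the steady-state line angles are below $\pi/2$ and that every inverter is damped.

That proof uses the damping to dominate an indefinite term, so the certified neighborhood shrinks to a point as the damping vanishes. In an ICI, damping comes either from DC-side losses or from proportional action of the DC source. The former is expensive: the resistors in the example of [1] dissipate 827.5 kW for a load of 77 kW. The latter is absent near the nominal frequency whenever the droop has a deadband.

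Related results also rely on damping. For one machine with the same dynamics, connected to an infinite bus, the region of attraction in [3] needs a lower bound on the damping. For the conventional swing equation, distributed averaging integral control [4], [5] is locally exponentially stable when all nodes are damped [6]; general convex costs are treated at low gain in [7]. Partially damped networks are studied through linear or local models in [8]–[10], where stability depends on the topology or on the line parameters. Almost global synchronization is obtained in [11] for radial microgrids with droop control.

Here we show that communication among non-identical inverters can replace damping. Section II recalls the single ICI. Section III treats connected lossless networks and contains three results.

- Theorem 1 characterizes local exponential stability for the unchanged closed loop of [1]. It contains [1, Theorem 2].
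- Theorem 2, the main result, concerns a modified controller under the angle condition of [1]. Asymptotic stability fails only when all inverters are undamped and identical in inertia and cost. Otherwise the region of attraction contains an explicit set, and with additional angle feedback it is the whole state space. No genericity or non-resonance condition is needed.
- Theorem 3 describes all solutions of the modified loop without angle feedback, outside that exceptional case. Each one is regulated or has diverging line angles. For generic line parameters and small transfers, all are regulated.

Section IV shows that Theorem 2 is false for the original controller.

The key step is Lemma 2, which rules out dissipation-free motion in the nonlinear network. Several other ingredients are borrowed. Stabilization through mismatch is known for coupled oscillators [12] and has been observed in power grids [13]. Barrier feedback with a deadband appears in [14], the polytope in Theorem 2 comes from [15], and energy shaping through converter angles is used in [16]. The proof of Theorem 3 follows the idea of a Lyapunov one-form [17].

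**Notation.** We write $[a]$ for the diagonal matrix built from a vector $a$, $\mathbf 1$ for the all-ones vector, $|\cdot|$ for the Euclidean norm, and $\mathrm j$ for the imaginary unit. Scalar functions act on vectors entrywise. The orthogonal projection onto $\mathbf 1^\perp$ is $\Pi$.

## II. Single Inverter with Capacitive Inertia

### A. ICI Model in [1]

An ICI runs at the frequency $\omega=\kappa v_{\rm dc}>0$. Its DC capacitance and conductance define the inertia $J=C_{\rm dc}/\kappa^2>0$ and the damping $D=G_{\rm dc}/\kappa^2\ge0$. Let $\omega^*$ be the nominal frequency and $\nu=\omega-\omega^*$. With the source current $i_{\rm dc}=\kappa(D\omega^*+P_m/\omega)$, the model of [1] is

$$J\omega\dot\omega=P_m-P_{\rm ac}-D\omega\nu , \tag{1}$$

where $P_m$ is the power command and $P_{\rm ac}$ is the delivered power. In place of the quadratic energy used in [1], we work with

$$K(\omega)=\tfrac16J\nu^2(2\omega+\omega^*),\qquad K'(\omega)=J\omega\nu . \tag{2}$$

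### B. Primary Control

Limits on the DC voltage correspond to a band $\mathcal I=(\omega_-,\omega_+)$, with $0<\omega_-<\omega^*<\omega_+<\infty$. To enforce them we subtract from $P_m$ a smooth droop $\beta:\mathcal I\to\mathbb R$ such that

- $(\omega-\omega^*)\beta(\omega)\ge0$ on $\mathcal I$;
- $\beta=0$ on an interval around $\omega^*$, called the deadband;
- $|\beta|\to\infty$ at both ends of $\mathcal I$.

The deadband may cover any compact part of $\mathcal I$. In particular, $\beta$ supplies no damping near the operating point.

### C. Secondary Control

For a constant load $P_{\rm ac}=P_\ell$, take $P_m=\chi-\beta(\omega)$ and $\dot\chi=-\nu/\omega^*$. By (1) and (2),

$$\frac{d}{dt}\Big(K+\frac{\omega^*}{2}(\chi-P_\ell)^2\Big)=-D\omega\nu^2-\nu\beta(\omega).$$

Hence a single undamped ICI that starts near its equilibrium oscillates forever. Convergence with $D=0$ can only be a network effect.

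**Remark 1.** The controller of [1] is $P_m=\chi$, $\dot\chi=-\nu/\omega$. It does not prevent voltage collapse. Let $k=\sqrt J\omega^*$, $\omega(0)=\omega^*$ and $P_\ell-\chi(0)>2k+D\omega^{*2}/4$. While $J\omega\dot\omega\le-k$, we have $\dot\chi\le\omega^*/\omega\le-J\omega^*\dot\omega/k$, so $\chi$ grows by at most $k$. Since $-D\omega\nu\le D\omega^{*2}/4$, the inequality $J\omega\dot\omega<-k$ persists, and $\omega$ reaches zero in finite time.

## III. Network of Inverters with Capacitive Inertia

### A. Model

Consider $n\ge2$ ICIs on a connected graph with $m$ lossless lines and incidence matrix $B\in\mathbb R^{n\times m}$. The AC voltage magnitudes are constant, and $\Gamma=[\gamma]>0$ collects the line capacities. With phase angles $\theta$, line angles $\eta=B^T\theta\in\operatorname{im}B^T$, and $\nu=\omega-\mathbf 1\omega^*$, the network obeys

$$\dot\eta=B^T\nu,\qquad J[\omega]\dot\omega=P_m-P_\ell-B\Gamma\sin\eta-D[\omega]\nu . \tag{3}$$

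Here $J>0$ and $D\ge0$ are diagonal, and $P_\ell$ is constant.

Let $Q=[q]>0$. The minimizer of the cost $\frac12P_m^TQP_m$ subject to $\mathbf 1^TP_m=\mathbf 1^TP_\ell$ is

$$P_m^\star=Q^{-1}\bar\xi,\qquad \bar\xi=\frac{\mathbf 1\mathbf 1^TP_\ell}{\mathbf 1^TQ^{-1}\mathbf 1}.$$

We call $p=P_m^\star-P_\ell\in\mathbf 1^\perp$ the *power transfer*. The controllers below have a state $\xi\in\mathbb R^n$, and we put $\zeta=\xi-\bar\xi$. They communicate over a connected undirected graph with Laplacian $\mathcal L$.

### B. Secondary Control in [1]

The controller of [1] is

$$\dot\xi=-\mathcal L\xi-Q^{-1}[\omega]^{-1}\nu,\qquad P_m=Q^{-1}\xi . \tag{4}$$

At an equilibrium of (3)–(4), $B^T\nu=0$, so all $\nu_i$ are equal. Summing the controller equations gives $\nu=0$, and then $\zeta\in\operatorname{span}\mathbf 1$. Summing the frequency equations gives $\zeta=0$. The equilibria are therefore the points $(\bar\eta,\mathbf 1\omega^*,\bar\xi)$ with

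$$B\Gamma\sin\bar\eta=p . \tag{5}$$

**Theorem 1.** *Let $\bar\eta\in\operatorname{im}B^T$ solve (5), and let $M=B\Gamma[\cos\bar\eta]B^T$. The corresponding equilibrium of (3)–(4) is locally exponentially stable if and only if both of the following hold:*

*(i) $M$ is positive definite on $\mathbf 1^\perp$;*

*(ii) $D\neq0$, or $Q^{-1}\mathbf 1+\omega^*Mq$ is not a multiple of $Jq$.*

*Proof.* Local exponential stability is equivalent to the Jacobian being Hurwitz [18]. Write $\eta-\bar\eta=B^T\vartheta$ with $\vartheta\perp\mathbf 1$. The linearization is

$$\dot\vartheta=\Pi\nu,\qquad \omega^*J\dot\nu=Q^{-1}\zeta-M\vartheta-\omega^*D\nu,\qquad \dot\zeta=-\mathcal L\zeta-Q^{-1}\nu/\omega^* . \tag{6}$$

The quadratic form $E=\frac12(\omega^*\nu^TJ\nu+\vartheta^TM\vartheta+\omega^*|\zeta|^2)$ satisfies

$$\dot E=-\omega^*(\nu^TD\nu+\zeta^T\mathcal L\zeta)\le0 .$$

If (6) is Hurwitz, then $E$ decreases to zero along every solution, so $M\ge0$. A nonzero $\vartheta\perp\mathbf 1$ with $M\vartheta=0$ would give a zero eigenvalue. Thus (i) is necessary.

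Assume (i). Then $E$ is positive definite and (6) is Lyapunov stable. It remains to find the imaginary eigenvalues.

Let $\lambda$ be one, with eigenvector $(\vartheta,\nu,\zeta)$. The Hermitian extension of $E$ is constant along the associated solution, so $D\nu=0$ and $\zeta=b\mathbf 1$. The last equation of (6) gives $\nu=-\omega^*\lambda bq$. If $b=0$, then $\nu=0$ and $M\vartheta=0$, so the eigenvector vanishes. Hence we may take $b=1$. If $\lambda=0$, then $Q^{-1}\mathbf 1=M\vartheta$, which contradicts $\mathbf 1^TM=0$.

Consequently every entry of $\nu$ is nonzero, and $D=0$. Moreover $\vartheta=-\omega^*\Pi q$, and the second equation of (6) becomes

$$Q^{-1}\mathbf 1+\omega^*Mq=-\omega^{*2}\lambda^2Jq . \tag{7}$$

So (ii) fails. Conversely, if (ii) fails, multiplication by $\mathbf 1^T$ shows that the multiple is positive. Then (7) defines an imaginary $\lambda\neq0$, and the formulas above give an eigenvector. ∎

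**Remark 2.** The hypotheses of [1, Theorem 2] imply (i) and (ii). Under (i), one damped inverter at any node suffices. With no damped inverter, exponential stability holds for all $(J_1,\dots,J_n)$ outside at most one ray.

### C. Modified Secondary Control

Let $\operatorname{dz}(s)=\operatorname{sign}(s)\max\{|s|-\pi/2,0\}$ and $\mu\ge0$. We replace (4) by

$$\dot\xi=-\mathcal L\xi-Q^{-1}\nu/\omega^*,\qquad P_m=Q^{-1}\xi-\beta(\omega)-\mu B\operatorname{dz}(\eta). \tag{8}$$

The integrator is the usual one of [5], [6]. For $\mu=0$, the controller uses exactly the same signals as (4). For $\mu>0$, adjacent inverters also exchange their modulation angles $\theta_i$, which are internal states. As in [1], these angles are real numbers and are not reduced modulo $2\pi$.

Define $f=B^+p$, where $B^+$ is the pseudoinverse, so that $Bf=p$. Put

$$F(\eta)=B\big(\Gamma\sin\eta+\mu\operatorname{dz}(\eta)\big)-p,\qquad d(\omega)=D[\omega]\nu+\beta(\omega).$$

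Then $\mathbf 1^TF=0$ and $\nu_id_i\ge0$. The closed loop, with state $x=(\eta,\omega,\zeta)$ in $\mathcal X=\operatorname{im}B^T\times\mathcal I^n\times\mathbb R^n$, is

$$\begin{aligned}\dot\eta&=B^T\nu,\\ J[\omega]\dot\omega&=Q^{-1}\zeta-F(\eta)-d(\omega),\\ \dot\zeta&=-\mathcal L\zeta-Q^{-1}\nu/\omega^* .\end{aligned} \tag{9}$$

The load enters only through $p$. By the argument preceding (5), the equilibria are given by $\nu=0$, $\zeta=0$, $F(\eta)=0$.

With $K_i$ as in (2), consider the energy function

$$W(x)=\sum_iK_i(\omega_i)+\frac{\omega^*}{2}|\zeta|^2-\mathbf 1^T\Gamma\cos\eta+\frac\mu2|\operatorname{dz}(\eta)|^2-f^T\eta .$$

Along (9), the first term has derivative $\nu^T(Q^{-1}\zeta-F-d)$, the second has derivative $-\omega^*\zeta^T\mathcal L\zeta-\zeta^TQ^{-1}\nu$, and the remaining terms have derivative $\nu^TF$. Therefore, on all of $\mathcal X$,

$$\dot W=-\Phi,\qquad \Phi:=\nu^Td(\omega)+\omega^*\zeta^T\mathcal L\zeta\ge0 . \tag{10}$$

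We first show that the voltage limits are respected.

**Lemma 1.** *Every solution of (9) exists and stays in $\mathcal X$ for all $t\ge0$. For each $\rho>0$ there is a compact set $\mathcal C_\rho\subset\mathcal I^n\times\mathbb R^n$, independent of $p$, such that every solution with $\sup_t|F(\eta(t))|\le\rho$ satisfies $(\omega,\zeta)\in\mathcal C_\rho$ for all large $t$.*

*Proof.* Since $\mathcal I$ is bounded, $\eta$ and $\zeta$ are bounded on bounded time intervals, and so is $Q^{-1}\zeta-F$. As $d_i\to\pm\infty$ at $\omega_\pm$, the derivative $\dot\omega_i$ points inward near the ends of $\mathcal I$. This proves the first claim.

The constants $c_1,\dots,c_4$ below depend neither on the initial state nor on $p$. Write $\zeta=b\mathbf 1+\Pi\zeta$. The component $\Pi\zeta$ obeys a Hurwitz linear system with a bounded input, so eventually $|\Pi\zeta|\le c_1$. Furthermore,

$$\dot b=-\frac{1}{n\omega^*}\mathbf 1^TQ^{-1}\nu,\qquad|\dot b|\le c_2 .$$

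Fix $\delta>0$ with $\omega^*\pm\delta\in\mathcal I$. Each $d_i$ is bounded above on $(\omega_-,\omega^*+\delta]$. Hence there is $c_3>0$ such that, at large times, $b\ge c_3$ and $\nu_i\le\delta$ imply $\dot\omega_i\ge\omega_+$.

If $t$ is large and $b(t)\ge c_2+c_3$, then $b\ge c_3$ on $[t-1,t]$. During this interval each $\nu_i$ reaches $[\delta,\infty)$ and cannot leave it. Thus $\dot b(t)\le-\delta\,\mathbf 1^TQ^{-1}\mathbf 1/(n\omega^*)$. It follows that eventually $b\le c_2+c_3$. The lower bound is symmetric.

Therefore $|Q^{-1}\zeta-F|\le c_4$ eventually. Choose a compact subinterval of $\mathcal I$ containing $\omega^*$, outside which every $|d_i|$ is at least $c_4+1$. Each $\omega_i$ enters it in finite time and stays there. ∎

The following assumption replaces the requirement $D>0$ of [1].

**Assumption 1.** Either $D\ne0$, or the pairs $(J_i,q_i)$ are not all equal.

Set

$$a_0=\frac{\mathbf 1^TQ^{-1}\mathbf 1}{\omega^*\omega_+\,q^TJ\mathbf 1},\qquad T=\frac{3\pi}{\sqrt{a_0}} .$$

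**Lemma 2.** *Under Assumption 1, a solution of (9) with $\Phi=0$ on $[0,T]$ is an equilibrium.*

*Proof.* On $[0,T]$ we have $\zeta=b(t)\mathbf 1$ and $\nu_id_i=0$. Since $d_i$ vanishes when $\nu_i=0$, this gives $d(\omega)=0$. The third and first equations of (9) yield

$$\nu=-\omega^*\dot b\,q,\qquad \eta=\eta(0)-\omega^*\big(b-b(0)\big)B^Tq . \tag{11}$$

In particular, $b$ is twice continuously differentiable and $\eta$ is a function of $b$. The second equation of (9) becomes

$$-\omega^{*2}J_iq_i(1-q_i\dot b)\,\ddot b=b/q_i-F_i(\eta),\qquad i=1,\dots,n . \tag{12}$$

If $b\equiv0$, then (11) and (12) show that the solution is an equilibrium. Suppose that $b\not\equiv0$.

Summing (12) eliminates $F$. Using $\omega_i=\omega^*(1-q_i\dot b)$, we obtain

$$\ddot b+a(t)b=0,\qquad a(t)=\frac{\mathbf 1^TQ^{-1}\mathbf 1}{\omega^*q^TJ\omega(t)}\ge a_0 . \tag{13}$$

The zeros of $b$ are simple. By Sturm comparison, every closed subinterval of length $\pi/\sqrt{a_0}$ contains one. So $b$ has two consecutive zeros in $[0,T]$, and $|b|$ is strictly concave between them. We can thus choose $t_1,t_2$ with

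$$b(t_1)=b(t_2)\ne0,\qquad \dot b(t_1)\dot b(t_2)<0 .$$

By (11), $\nu_i(t_1)\neq0$ for all $i$. Since $\Phi\ge\sum_iD_i\omega_i\nu_i^2$, we get $D=0$.

The right-hand side of (12) takes the same value at $t_1$ and $t_2$. Hence, for every $i$,

$$\ddot b(t_1)-\ddot b(t_2)=q_i\big(\dot b(t_1)\ddot b(t_1)-\dot b(t_2)\ddot b(t_2)\big).$$

By (13), $\ddot b(t_1)$ and $\ddot b(t_2)$ are nonzero and have the same sign. The two products on the right therefore have opposite signs, and their difference is nonzero. It follows that all $q_i$ are equal.

Now $B^Tq=0$, so $\eta$ is constant. At a zero of $b$ we have $\ddot b=0$, and (12) gives $F(\eta)=0$. Evaluating (12) at $t_1$ then shows that all $J_i$ are equal. This contradicts Assumption 1. ∎

For $\mu=0$, system (9) is periodic in $\eta$ with respect to the lattice $\Lambda=2\pi B^T\mathbb Z^n$, and $\operatorname{im}B^T/\Lambda$ is compact.

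**Lemma 3.** *Let Assumption 1 hold, and consider a solution of (9) with $\int_0^\infty\Phi\,dt<\infty$. If $\mu=0$ or $\eta$ is bounded, then $\nu\to0$, $\zeta\to0$ and $F(\eta)\to0$.*

*Proof.* In both cases $F$ is bounded along the solution. By Lemma 1, every sequence $t_l\to\infty$ has a subsequence along which $x(t_l)$ converges to some $x_\infty\in\mathcal X$, modulo $\Lambda$ if $\mu=0$. We have $\int_{t_l}^{t_l+T}\Phi\,dt\to0$. By continuous dependence, the solution starting at $x_\infty$ has $\Phi=0$ on $[0,T]$. By Lemma 2, $x_\infty$ is an equilibrium, so $\nu$, $\zeta$ and $F$ vanish there. ∎

Next we impose the feasibility condition of [1].

**Assumption 2.** Equation (5) has a solution $\bar\eta\in\operatorname{im}B^T\cap(-\frac\pi2,\frac\pi2)^m$.

Let $\bar x=(\bar\eta,\mathbf 1\omega^*,0)$ and $W_s=W-W(\bar x)$. Define

$$\mathcal P=\{\eta:\ |\eta_k+\bar\eta_k|<\pi\ \text{for all }k\},$$

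$$c=\min_k\gamma_k\big(2\cos\bar\eta_k-(\pi-2|\bar\eta_k|)\sin|\bar\eta_k|\big),$$

$$\Omega=\{x\in\mathcal X:\ \eta\in\mathcal P,\ W_s(x)<c\}.$$

The set $\Omega$ depends neither on $D$ nor on $\mathcal L$. We can now state the main result.

**Theorem 2.** *Let Assumption 2 hold, and let $\mu=0$ or $\mu\ge\max_k\gamma_k$. The equilibrium $\bar x$ of (9) is asymptotically stable if and only if Assumption 1 holds. In that case:*

*(i) if $\mu=0$, every solution starting in $\Omega$ converges to $\bar x$;*

*(ii) if $\mu\ge\max_k\gamma_k$, every solution starting in $\mathcal X$ converges to $\bar x$.*

*Along these solutions, $\omega(t)\in\mathcal I^n$ for all $t\ge0$ and $P_m\to P_m^\star$.*

*Proof.* Suppose that Assumption 1 fails. Then (9) has solutions of the form $\eta=\bar\eta$, $\omega=w\mathbf 1$, $\zeta=b\mathbf 1$, which inside the deadband satisfy

$$J_1w\dot w=b/q_1,\qquad \dot b=-(w-\omega^*)/(\omega^*q_1).$$

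They conserve $K_1(w)+\omega^*b^2/2$, and the small level curves of this function lie in the deadband. Hence $\bar x$ is not attractive.

Now let Assumption 1 hold, and put

$$g_k(s)=\gamma_k(\sin s-\sin\bar\eta_k)+\mu\operatorname{dz}(s).$$

By (5), $F(\eta)=Bg(\eta)$, and $f^T\eta=(\Gamma\sin\bar\eta)^T\eta$ on $\operatorname{im}B^T$. Therefore

$$W_s=\sum_iK_i(\omega_i)+\frac{\omega^*}2|\zeta|^2+\sum_k\int_{\bar\eta_k}^{\eta_k}g_k(s)\,ds . \tag{14}$$

This function is positive definite around $\bar x$, so (10) gives Lyapunov stability. Since $\eta-\bar\eta\in\operatorname{im}B^T$, we also have

$$F(\eta)=0\ \Longrightarrow\ \sum_k(\eta_k-\bar\eta_k)\,g_k(\eta_k)=0 . \tag{15}$$

(i) For $\mu=0$,

$$g_k(s)=2\gamma_k\cos\frac{s+\bar\eta_k}{2}\,\sin\frac{s-\bar\eta_k}{2}$$

has the sign of $s-\bar\eta_k$ whenever $|s+\bar\eta_k|<\pi$. So every integral in (14) is nonnegative on the closure of $\mathcal P$. At $\eta_k=\pm\pi-\bar\eta_k$, the $k$th integral equals

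$$\gamma_k\big(2\cos\bar\eta_k-(\pm\pi-2\bar\eta_k)\sin\bar\eta_k\big)>0 ,$$

and the smallest of these numbers is $c$. Thus $W_s\ge c$ when $\eta\in\partial\mathcal P$.

By (10), a solution starting in $\Omega$ keeps $\eta$ in a compact subset of $\mathcal P$, and $\int_0^\infty\Phi\,dt\le W_s(x(0))$. By Lemma 3, $\nu$ and $\zeta$ tend to zero, and every limit point of $\eta$ is a zero of $F$ in $\mathcal P$. By (15) and the sign property, that zero is $\bar\eta$.

(ii) For $\mu\ge\gamma_k$, the function $g_k$ is strictly increasing, unbounded in both directions, and zero at $\bar\eta_k$. Hence $W_s\ge0$, and $\eta$ is bounded on its sublevel sets. Lemma 3 applies to every solution, and (15) again gives $x\to\bar x$.

In both cases $P_m\to Q^{-1}\bar\xi=P_m^\star$, because $\beta(\omega^*)=0$ and $\operatorname{dz}(\bar\eta)=0$. ∎

**Remark 3.** Suppose that $\mu=0$, $x(0)\in\Omega$, and $W_s(x(0))$ is below the value of each $K_i$ at both ends of the deadband. By (10) and (14), the droop then never acts. If also $D=0$, the averaging term is the only source of dissipation.

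**Remark 4.** On a tree with $\mu=0$, the energy level $c$ is sharp. Replacing $\bar\eta_k$ by the minimizing value $\pm\pi-\bar\eta_k$ on a minimizing line gives a second equilibrium, which lies on the boundary of $\Omega$.

### D. Global Behavior without Angle Feedback

We now take $\mu=0$ and allow arbitrary initial states. Let

$$Z=\{\eta\in\operatorname{im}B^T:\ B\Gamma\sin\eta=0\}.$$

**Lemma 4.** *The set $Z/\Lambda$ is finite for every $\gamma\in\mathbb R^m_{>0}$ if the graph is a tree, and for Lebesgue almost every $\gamma$ on any connected graph.*

*Proof.* On a tree, $B$ is injective, so $\sin\eta=0$ on $Z$.

In general, take $B^T\theta\in Z$. Let $\mathcal V_1,\dots,\mathcal V_N$ be the components of the spanning subgraph formed by the lines with $\sin\eta_k=0$. Modulo $2\pi$ and a common rotation,

$$\theta_i=\phi_l+\pi\sigma_i\quad(i\in\mathcal V_l),\qquad\sigma\in\{0,1\}^n,\quad\phi_N=0 .$$

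There are finitely many choices of the partition and of $\sigma$. Fix one. If $N=1$, it gives a single point.

Otherwise, sum the equations $B\Gamma\sin\eta=0$ over each of $\mathcal V_1,\dots,\mathcal V_{N-1}$. This gives $N-1$ equations $G(\phi,\gamma)=0$, on the open set of $\phi\in\mathbb R^{N-1}$ where all lines between different parts have nonzero sine. The nonzero columns of $\partial G/\partial\gamma$ form the reduced incidence matrix of the connected quotient graph, scaled by these sines. So $\partial G/\partial\gamma$ has rank $N-1$. By the parametric transversality theorem [19, Ch. 2], zero is a regular value of $G(\cdot,\gamma)$ for almost every $\gamma$. The solutions $\phi$ are then isolated.

Thus $Z/\Lambda$ is countable for almost every $\gamma$. After fixing $\theta_n=0$, it is a real algebraic set in the variables $\cos\theta_i,\sin\theta_i$. A countable real algebraic set is finite. ∎

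**Theorem 3.** *Let Assumption 1 hold and let $\mu=0$.*

*(i) For every load and every initial state in $\mathcal X$, either $|\eta(t)|\to\infty$, or*

$$\omega\to\mathbf 1\omega^*,\qquad P_m\to P_m^\star,\qquad B\Gamma\sin\eta\to p . \tag{16}$$

*(ii) If $Z/\Lambda$ is finite, there is $\varepsilon>0$ such that (16) holds for every load with $|p|<\varepsilon$ and every initial state in $\mathcal X$.*

*Proof.* (i) By Lemma 1, $W+f^T\eta$ is bounded along the solution. If $\int_0^\infty\Phi\,dt=\infty$, then $W\to-\infty$, and so $f^T\eta\to\infty$. Otherwise Lemma 3 gives (16).

(ii) Choose $\rho$ such that $|F|\le\rho$ whenever $|p|\le1$. Choose $r>0$ such that the balls of radius $2r$ around the points of $Z$ are disjoint.

We claim that there is $\delta\in(0,1)$ such that

$$|p|\le\delta,\quad(\omega(0),\zeta(0))\in\mathcal C_\rho,\quad\max_{[0,T]}\operatorname{dist}(\eta,Z)\ge r\quad\Longrightarrow\quad\int_0^T\Phi\,dt\ge\delta . \tag{17}$$

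If not, there is a sequence of such solutions with $p\to0$ and $\int_0^T\Phi\,dt\to0$. Modulo $\Lambda$, a subsequence of their initial states converges. By continuous dependence, the solutions converge uniformly on $[0,T]$ to a solution for $p=0$ with $\Phi=0$. By Lemma 2 this limit is an equilibrium, so its angle lies in $Z$. This contradicts the distance condition and proves (17).

Let $\varphi$ be a smooth function on $\operatorname{im}B^T$ that equals $1$ for $|y|\le r$ and is supported in $|y|<2r$. Define

$$\Psi(\eta)=\sum_{z\in Z}\varphi(\eta-z)(\eta-z),\qquad V=W+f^T\eta-f^T\Psi(\eta).$$

The map $\Psi$ is smooth and $\Lambda$-periodic, so $V$ is bounded along each solution. By (10),

$$\dot V=-\Phi+f^T\big(\mathrm{Id}-\Psi'(\eta)\big)B^T\nu .$$

The last term vanishes when $\operatorname{dist}(\eta,Z)<r$. It is always bounded by $C|p|$, where $C>0$ depends neither on the solution nor on $p$.

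Put $\varepsilon=\min\{\delta,\delta/(2CT)\}$ and let $|p|<\varepsilon$. By Lemma 1, $(\omega,\zeta)\in\mathcal C_\rho$ for all large $t$. For such $t$,

$$V(x(t+T))-V(x(t))\le-\frac12\int_t^{t+T}\Phi\,ds .$$

Indeed, if $\operatorname{dist}(\eta,Z)<r$ throughout the window, the extra term in $\dot V$ is zero. Otherwise its integral is at most $\delta/2$, and (17) applies. Summing over consecutive windows gives $\int_0^\infty\Phi\,dt<\infty$, and Lemma 3 yields (16). ∎

**Remark 5.** Part (ii) restricts the transfer $p$, not the total load. Its finiteness hypothesis cannot be omitted. Take a cycle of four nodes with equal $\gamma_k$, unequal $J_i$, $q=\mathbf 1$, $D=0$, $\mathcal L=BB^T$ and $p=\alpha(1,-1,1,-1)^T$. If $\theta_3=\theta_1+\pi$ and $\theta_4=\theta_2+\pi$, then $F=-p$. For every sufficiently small $\alpha\neq0$, the constants $\zeta=-p$ and $\nu=4\omega^*p$ preserve these angle relations and solve (9). So (16) fails.

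## IV. Numerical Example

We compare the two controllers on a network for which all computations are exact. Two ICIs are joined by one line, and in normalized units

$$\omega^*=1,\quad J_1=J_2=\gamma_1=\tfrac12,\quad q=(2,1)^T,\quad P_\ell=(1,2)^T,\quad D_1=D_2=\epsilon\ge0 .$$

Let $B=(1,-1)^T$ and $\mathcal L=BB^T$. Then $p=0$ and $\bar\eta=0$, and Assumptions 1 and 2 hold.

Under (8) with $\mu=0$, Theorem 2 applies with $c=1$ for every $\epsilon\ge0$, and Theorem 3 gives (16) from every initial state. The original controller behaves differently.

**Proposition 1.** *In this network under (4), the equilibrium with $\bar\eta=0$ is unstable for $\epsilon=0$. For all small $\epsilon>0$, there is a nonconstant periodic orbit within distance $O(\sqrt\epsilon)$ of it.*

*Proof.* We use the Hopf theorem in the following form [20, Chs. 3 and 5]. Let a smooth family of vector fields have an equilibrium at the origin, with expansion

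$$Ax+\tfrac12N_2(x,x)+\tfrac16N_3(x,x,x)+\cdots$$

at $\epsilon=0$. Suppose that $\pm\mathrm j$ are simple eigenvalues of $A$ that move left with nonzero speed as $\epsilon$ increases, and that all other eigenvalues have negative real part. Let $Av=\mathrm jv$, $\ell A=\mathrm j\ell$, $\ell v=1$ and $h=(2\mathrm j\,\mathrm{Id}-A)^{-1}N_2(v,v)$. Both conclusions of the proposition hold if

$$l_1=\tfrac12\operatorname{Re}\,\ell\Big(N_3(v,v,\bar v)-2N_2\big(v,A^{-1}N_2(v,\bar v)\big)+N_2(\bar v,h)\Big)>0 , \tag{18}$$

where $\bar v$ is the complex conjugate of $v$.

Put $\omega_i=\sqrt{1+2s_i}$ and use the coordinates $x=(\eta,s_1,s_2,\zeta_1,\zeta_2)$. Then (3)–(4) becomes

$$\begin{aligned}
\dot\eta&=\omega_1-\omega_2,\\
\dot s_1&=\zeta_1-\sin\eta-2\epsilon\omega_1\nu_1, & \dot\zeta_1&=\zeta_2-\zeta_1-\tfrac12(1-\omega_1^{-1}),\\
\dot s_2&=2\zeta_2+\sin\eta-2\epsilon\omega_2\nu_2, & \dot\zeta_2&=\zeta_1-\zeta_2-(1-\omega_2^{-1}).
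\end{aligned}$$

At $\epsilon=0$,

$$Ax=\big(s_1-s_2,\ \zeta_1-\eta,\ 2\zeta_2+\eta,\ \zeta_2-\zeta_1-\tfrac12s_1,\ \zeta_1-\zeta_2-s_2\big),$$

$$N_2(x,x')=\big(s_2s_2'-s_1s_1',\ 0,\ 0,\ \tfrac32s_1s_1',\ 3s_2s_2'\big).$$

Equation (7) holds with $\lambda=\pm\mathrm j$. By the proof of Theorem 1, these are the only imaginary eigenvalues, their eigenspaces are one-dimensional, and the linearization is Lyapunov stable. So they are simple, and the other eigenvalues have negative real part. The eigenvectors are

$$v=(-\mathrm j,2,1,\mathrm j,\mathrm j)^T,\qquad \ell=\tfrac15\big(\tfrac{\mathrm j}2,1,\tfrac12,-\mathrm j,-\mathrm j\big).$$

The derivative of the eigenvalue with respect to $\epsilon$ is $\ell\,(0,-4,-2,0,0)^T=-1$.

It remains to evaluate (18). The $s$-entries of $N_3(v,v,\bar v)$ are imaginary and its other entries are real, so the first term contributes nothing. Next,

$$\ell N_2(x,x')=-\tfrac{\mathrm j}5\big(2s_1s_1'+\tfrac52s_2s_2'\big).$$

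Since $A^{-1}N_2(v,\bar v)$ is real, the second term contributes nothing either. Finally, $N_2(v,v)=(-3,0,0,6,3)^T$, and substitution verifies that

$$h=\big(\mathrm j(4-3w),\ 2w-4,\ 1-4w,\ \mathrm j(w-4),\ -\mathrm j(1+\tfrac52w)\big)^T,\qquad w=h_4-h_5=\frac{42-12\mathrm j}{53}.$$

Thus $\ell N_2(\bar v,h)=\frac{\mathrm j}5\big(2w+\frac{27}2\big)$, and $l_1=\frac{12}{265}>0$. ∎

The shrinking neighborhood in [1, Theorem 2] is therefore not only a feature of its proof. In this example, the largest ball of attraction around the equilibrium under (4) does shrink to a point with the damping, while under (8) it does not.

## V. Conclusion

Lossless ICI networks were studied without assuming positive damping. For the controller of [1], local exponential stability was characterized exactly. For a modified controller that enforces the DC voltage limits, an optimal operating point with line angles below $\pi/2$ is asymptotically stable unless all inverters are undamped and identical in inertia and cost. Its region of attraction then contains an explicit damping-independent set, and is the whole state space under sufficiently strong angle feedback. Without angle feedback, global regulation was proved for generic line parameters and small transfers, with a threshold that is not explicit. Computing this threshold remains open, as do the effects of source current limits, communication delays and line losses.
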